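\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Tu}{\mathcal{T}_{\mathrm{upd}}}
\newcommand{\Ts}{\mathcal{T}_{\mathrm{skip}}}
\newcommand{\Est}{\mathcal{E}^{\mathrm{state}}}
\newcommand{\he}{\hat\varepsilon}

\title{What Does a Skipped Update Cost? A Short Proof of the Skip-Update Regret Bound in Time-Varying MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that can replan only occasionally must act, most of the time, on an old model and a guessed state. Musavi, Puthumanaillam, Hernandez, Schafer, and Ornik bounded the dynamic regret of such a \emph{skip-update} agent in a time-varying Markov decision process (TVMDP). We give a self-contained proof of their bound in about a page, with the same constants and under the conditions that their proof invokes. At skip times, one of their five error terms already bounds the loss of every action. The other four terms, and the time-shifted MDP used in their derivation, can therefore be removed. At update times, one two-sided linear inequality replaces the error-propagation lemma that they import. The resulting bound is smaller than the original.
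\end{abstract}

\section{Introduction}\label{sec:intro}

Terrain, wind, and currents change while a robot is at work, and every new measurement and plan costs energy. Musavi et al.~\cite{source} model this tension by a TVMDP in which the agent estimates the dynamics and replans at a few \emph{update times}, and reuses its last policy at the remaining \emph{skip times}. Their main theorem bounds the dynamic regret by a planning error for each update and a sum of five errors for each skip. Its proof takes several pages and relies on an external lemma. This leads us to ask:
\begin{center}
\emph{How much of this machinery does the regret bound need?}
\end{center}

When the agent replans at every step, the problem is one of rolling-horizon control. Alden and Smith~\cite{alden} show that an ergodicity coefficient damps the truncation error much as a discount factor would. Zhang, Nakahira, and Qu~\cite{zhang} allow inexact forecasts and multi-step mixing. They combine a contraction result for compositions of Bellman operators with a separate perturbation estimate, and pass from the planner to the optimum through a third problem that is truncated but exact.

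When updates are intermittent, the analyses we know of are those of Musavi and Ornik~\cite{precursor}, for an agent that holds its last observed state, and of~\cite{source}, for an agent that propagates it. Both take a multi-stage error lemma from~\cite{zhang}. The proof in~\cite{source}, which is the closest work, applies that lemma twice. The first application handles update times. For the second, the loss at a skip time is split into three parts, a time-shifted TVMDP is constructed, and its value functions are identified by induction.

Our tools are classical. Writing regret as a sum of action gaps is the performance-difference identity~\cite{kakade}, which is also the starting point of~\cite{source,precursor,zhang}. Charging a kernel error against a value function is the idea of the simulation lemma~\cite{kearns}. Enclosing a difference of value functions between the kernels of two greedy policies, and then using their overlap, is the textbook route to span contraction~\cite{dobrushin,puterman}. Every step that we use is proved below.

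\paragraph{Contributions.}
(i)~We replace the skip-interval analysis of~\cite{source} by a single inequality, which uses neither mixing nor the preceding update and eliminates four of the five terms.
(ii)~We obtain the update-time bound by comparing the plan directly with the optimal policy, so that truncation and model error are handled together, with no intermediate problem.
(iii)~Separately from the proof, we examine the side conditions that~\cite{source} introduces in its appendix, and show that its mixing hypothesis cannot be confined to the executed policies.

\paragraph{Outline.}
Section~\ref{sec:problem} recalls the model, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conclusion} discusses its scope. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:hyp} concerns the hypotheses only.

\section{Problem Formulation}\label{sec:problem}

A TVMDP $\mathcal M$ has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $T\ge2$, kernels $P_t(\cdot\mid s,a)$, and real rewards $r_t(s,a)$ for $0\le t<T$. The agent knows the rewards and a bound on the drift of the kernels, but not the kernels themselves. We write
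\[
(Pf)(s,a)=\sum_{s'}P(s'\mid s,a)f(s'),\qquad \spn(f)=\max f-\min f,
\]
\[
\|\mu-\nu\|_{\tv}=\tfrac12\sum_s|\mu(s)-\nu(s)|,\qquad
d(P,P')=\max_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_{\tv}.
\]

\subsection{Skip-update Algorithm}

The algorithm of~\cite{source} begins with an initialization action $a_0$. The times $1,\dots,T-1$ are divided into update times $\Tu=\{1=\tau_0<\tau_1<\cdots\}$ and skip times $\Ts$, possibly online. Let $\tau_{k(t)}$ be the last update time not after $t$.

\begin{itemize}
\item \textbf{Update phase.} At $t=\tau_k$, the agent sees $s_t$ and forms a drift-constrained maximum-likelihood estimate $\hat P_{t-1}$. With $H_k=\min\{\bar H,T-t\}$ for a fixed $\bar H\ge1$, it runs backward induction from $W_{k,H_k}=0$:
\begin{equation}\label{eq:plan}
Z_{k,h}=r_{t+h}+\hat P_{t-1}W_{k,h+1},\qquad
W_{k,h}(s)=\max_a Z_{k,h}(s,a),\qquad 0\le h<H_k.
\end{equation}
Its \emph{plan} $\sigma^k$ consists of maximizers $\sigma^k_{t+h}(s)\in\argmax_a Z_{k,h}(s,a)$. It plays $a_t=\sigma^k_t(s_t)$.

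\item \textbf{Skip phase.} Until the next update, it plays $a_t=\sigma^k_{\tau_k}(\hat s_t)$. The estimate $\hat s_t$ starts at $s_{\tau_k}$ and follows the most likely transitions of $\hat P_{\tau_k-1}$.
\end{itemize}
Our proof does not depend on how the schedule, the kernel estimates, or the state estimates are chosen from the available data.

\subsection{Performance Metric: Dynamic Regret}

The optimal values are given by $V_T^\star=0$ and
\[
Q_t^\star=r_t+P_tV_{t+1}^\star,\qquad
V_t^\star(s)=\max_aQ_t^\star(s,a)=Q_t^\star(s,\pi_t^\star(s)).
\]
Let $\E_s$ denote expectation over a run of the algorithm from $s_0=s$. Set
\[
J_T^\star(s)=V_0^\star(s),\qquad
J_T^{\mathrm{alg}}(s)=\E_s\sum_{t=0}^{T-1}r_t(s_t,a_t),\qquad
\mathcal{DR}(T)=\max_s\big(J_T^\star(s)-J_T^{\mathrm{alg}}(s)\big).
\]
The \emph{gap} of the action played at time $t$ is $g_t=V_t^\star(s_t)-Q_t^\star(s_t,a_t)$.

\section{Main Results}\label{sec:main}

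The bound involves a mixing rate and a diameter, which we introduce first.

\begin{definition}[Overlap coefficient~\cite{source,zhang}]
Fix $m\ge1$. Let $P^{\pi}_{u,n}(\cdot\mid s)$ be the law of the state at time $u+n$ when the policy sequence $\pi$ is run in $\mathcal M$ from state $s$ at time $u$. Define
\[
\eta_u(\pi,\pi')=\min_{s,s'}\sum_x\min\big\{P^{\pi}_{u,m}(x\mid s),\,P^{\pi'}_{u,m}(x\mid s')\big\}.
\]
\end{definition}

\begin{assumption}[Finite-time mixing]\label{ass:mix}
For some $m\ge1$ and $\eta\in(0,1]$, every plan computed by the algorithm satisfies $\eta_{\tau_k+h}(\sigma^k,\pi^\star)\ge\eta$ for $1\le h\le H_k-m$.
\end{assumption}

We put $\alpha=1-\eta$, with the convention $0^0=1$.

\begin{definition}[Diameter~\cite{source,zhang}]\label{def:diam}
Let $s_u^*$ maximize $V_u^\star$, and let $\theta_t$ be the least $j\ge1$ such that $s_{t+j}=s^*_{t+j}$ or $t+j=T$. The diameter is $D=\max_s\min_\pi\max_t\E^\pi[\theta_t\mid s_t=s]$.
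\end{definition}

\begin{assumption}[Value spans {\cite[Lemma~2]{source}}]\label{ass:span}
For all $u$, $k$, and $h$, we have $\spn(V_u^\star)\le D$ and $\spn(W_{k,h})\le D$.
\end{assumption}

These assumptions ask for no more than is used in~\cite{source}. The theorem there lists only overlap between the algorithm's policy and $\pi^\star$. Its Lemmas~2 and~3 then add Assumption~\ref{ass:span} and a ``block-contraction condition'' for the lemma taken from~\cite{zhang}. The hypothesis of~\cite{zhang} is overlap of $\pi^\star$ with \emph{every} policy, which implies Assumption~\ref{ass:mix}. If the condition is read instead as an inequality for Bellman operators, our theorem again holds (Appendix~\ref{app:operator}). If it is omitted, so that only the executed policies overlap with $\pi^\star$, the bound is false (Appendix~\ref{app:example}).

We now list the error terms of~\cite{source}, writing each of its block sums as a single sum. For an update time $t=\tau_k$, let $\he_{t,i}=d(P_{t+i},\hat P_{t-1})$ and
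\[
\mathcal R_t=\alpha^{\lfloor (H_k-1)/m\rfloor}D+2\he_{t,0}D+\mathcal E^{\mathrm{est}}_t,
\qquad
\mathcal E^{\mathrm{est}}_t=2D\sum_{i=1}^{H_k-1}\alpha^{\lfloor (i-1)/m\rfloor}\he_{t,i}.
\]
Summing the geometric series gives the order form
\begin{equation}\label{eq:order}
\mathcal E^{\mathrm{est}}_t=\mathcal O\Big(\frac{1-\alpha^{\lceil (H_k-1)/m\rceil}}{1-\alpha}\,mD\max_{0\le i<H_k}\he_{t,i}\Big).
\end{equation}
For a skip time $t$ and $\tau=\tau_{k(t)}$, let
\begin{align*}
\Est_t&=\max_s\spn\big(r_t(s,\cdot)\big)+D\max_{s,a,a'}\|P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a')\|_{\tv},\\
\bar e_{\tau,t}&=2D\,d(P_t,P_\tau)+\max_s\spn\big(r_t(s,\cdot)-r_\tau(s,\cdot)\big),\\
\mathcal E^{\mathrm{drift}}_{\tau,t}&=2\sum_{i=1}^{T-t-1}\alpha^{\lfloor (i-1)/m\rfloor}\big(D\,d(P_{t+i},P_{\tau+i})+\|r_{t+i}-r_{\tau+i}\|_\infty\big).
\end{align*}
Of the last two quantities we use only that they are nonnegative. The right-hand side of \cite[Theorem~1]{source} is
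\[
\mathcal U=\sum_{t\in\Tu}\mathcal R_t+\sum_{t\in\Ts}\Big(\mathcal R_{\tau_{k(t)}}+\alpha^{\lfloor (T-t-1)/m\rfloor}D+\bar e_{\tau_{k(t)},t}+\mathcal E^{\mathrm{drift}}_{\tau_{k(t)},t}+\Est_t\Big).
\]

\begin{theorem}[Skip-update regret bound]\label{th:main}
Under Assumptions~\ref{ass:mix} and~\ref{ass:span}, for every initial state $s$,
\begin{equation}\label{eq:main}
J_T^\star(s)-J_T^{\mathrm{alg}}(s)
\le\E_s\Big[g_0+\sum_{t\in\Tu\setminus\{T-1\}}\mathcal R_t+\sum_{t\in\Ts}\Est_t\Big]
\le\E_s\big[\,\mathcal U+g_0-D\,\big].
\end{equation}
In particular, $\mathcal{DR}(T)\le\max_s\E_s[\,\mathcal U\,]$ whenever the initialization gap satisfies $g_0\le D$.
\end{theorem}

The proof, in Appendix~\ref{app:proof}, bounds each gap separately and adds the results.

\paragraph{Interpretation.}
The last assertion is the theorem of~\cite{source}, with two conventions made explicit. First, $\mathcal U$ depends on the data through the estimates, which is why an expectation appears. Our gap bounds hold on every run, and the expectation disappears when $\mathcal U$ is deterministic.

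Second, \cite{source} leaves $a_0$ unspecified and omits time $0$ when it divides the regret into update and skip times. This amounts to taking $g_0=0$. We need only $g_0\le D$, which holds, for example, if $a_0$ maximizes $r_0(s_0,\cdot)$. For arbitrary $a_0$ a correction is unavoidable, since lowering the reward of a suboptimal $a_0$ increases the regret and leaves $\mathcal U$ unchanged.

The first inequality in~\eqref{eq:main} explains why the proof is short. The term $\Est_t$ was introduced to pay for using $\hat s_t$ in place of $s_t$. It is a maximum over all pairs of actions, so it also pays for the old model and the old policy.

\section{Concluding Remarks}\label{sec:conclusion}

The skip-update regret bound follows from a telescoping sum, a one-step estimate at skip times, and one block recursion at update times. No comparison between a skip time and the preceding update is needed.

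\paragraph{Limitations.}
Our skip-time bound, like the original, does not become small when the drift is small. Since the skip-time drift terms can be deleted, the regret inequality alone does not justify scheduling updates by them. This has no bearing on the experimental evidence for the scheduler in~\cite{source}. The three-part decomposition used there may still be useful for a finer theorem, because its state-mismatch part vanishes when $\hat s_t=s_t$. Neither their theorem nor ours records this fact.

\begin{thebibliography}{9}

\bibitem{source}
N.~Musavi, G.~Puthumanaillam, R.~Hernandez, W.~Schafer, and M.~Ornik.
When should a robot replan? Regret-guided update scheduling in time-varying MDPs.
arXiv:2606.16972, 2026.

\bibitem{alden}
J.~M. Alden and R.~L. Smith.
Rolling horizon procedures in nonhomogeneous Markov decision processes.
\emph{Operations Research}, 40:S183--S194, 1992.

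\bibitem{zhang}
Z.~Zhang, Y.~Nakahira, and G.~Qu.
Predictive control and regret analysis of non-stationary MDP with look-ahead information.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2409.08434.

\bibitem{precursor}
N.~Musavi and M.~Ornik.
Dynamic regret in time-varying MDPs with intermittent information.
arXiv:2604.13255, 2026.

\bibitem{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem{kearns}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem{dobrushin}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains. I.
\emph{Theory of Probability and Its Applications}, 1:65--80, 1956.

\bibitem{puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
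Wiley, 1994.

\bibitem{regal}
P.~L. Bartlett and A.~Tewari.
REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs.
In \emph{Uncertainty in Artificial Intelligence}, 2009.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main} and Supporting Results}\label{app:proof}

\subsection*{Notation and Definitions}

For probability vectors $\mu,\nu$ and a function $f$ on $\mathcal S$,
\begin{equation}\label{eq:tv}
|\mu f-\nu f|\le\|\mu-\nu\|_{\tv}\spn(f),\qquad
\|\mu-\nu\|_{\tv}=1-\sum_x\min\{\mu(x),\nu(x)\}.
\end{equation}
Both facts follow by subtracting $\min\{\mu,\nu\}$ from $\mu$ and from $\nu$, which leaves two nonnegative vectors of mass $\|\mu-\nu\|_{\tv}$.

When an update time $t=\tau_k$ is fixed, we drop $k$ from $H_k$, $W_{k,h}$, $Z_{k,h}$, and $\sigma^k$, and we write $e_h=V^\star_{t+h}-W_h$. The two Bellman recursions give $Q^\star_{t+h}-Z_h=P_{t+h}e_{h+1}+(P_{t+h}-\hat P_{t-1})W_{h+1}$. Hence, by~\eqref{eq:tv} and Assumption~\ref{ass:span}, at every state--action pair,
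\begin{equation}\label{eq:step}
\big|Q^\star_{t+h}-Z_h-P_{t+h}e_{h+1}\big|\le D\he_{t,h},\qquad 0\le h<H.
\end{equation}

\subsection{Helper Lemma: Error over One Block}

\begin{lemma}\label{lem:block}
Let $t$ be an update time. If $h\ge1$, $1\le n\le m$, and $h+n\le H$, then
\[
\spn(e_h)\le\alpha^{\lfloor n/m\rfloor}\spn(e_{h+n})+2b,\qquad\text{where } b=D\sum_{i=h}^{h+n-1}\he_{t,i}.
\]
\end{lemma}

\begin{proof}
The number $e_h(s)=\max_aQ^\star_{t+h}(s,a)-\max_aZ_h(s,a)$ is at least the value of $Q^\star_{t+h}-Z_h$ at the planned action, and at most its value at the optimal action. So~\eqref{eq:step} gives, pointwise,
\[
P^{\sigma}_{t+h,1}\,e_{h+1}-D\he_{t,h}\;\le\;e_h\;\le\;P^{\pi^\star}_{t+h,1}\,e_{h+1}+D\he_{t,h}.
\]
Stochastic matrices preserve inequalities and constants, so $n$ such steps yield
\[
P^{\sigma}_{t+h,n}\,e_{h+n}-b\;\le\;e_h\;\le\;P^{\pi^\star}_{t+h,n}\,e_{h+n}+b.
\]
Use the upper bound at $s$ and the lower bound at $s'$. By~\eqref{eq:tv},
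\[
e_h(s)-e_h(s')\le\big\|P^{\pi^\star}_{t+h,n}(\cdot\mid s)-P^{\sigma}_{t+h,n}(\cdot\mid s')\big\|_{\tv}\spn(e_{h+n})+2b.
\]
The distance is at most $1$, and when $n=m$ it is at most $\alpha$ by Assumption~\ref{ass:mix}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Given the history up to and including $a_t$, the state $s_{t+1}$ has law $P_t(\cdot\mid s_t,a_t)$. Thus $\E_sg_t=\E_s[V_t^\star(s_t)-V_{t+1}^\star(s_{t+1})-r_t(s_t,a_t)]$, and summing over $t$ gives
\begin{equation}\label{eq:sum}
J_T^\star(s)-J_T^{\mathrm{alg}}(s)=\E_s\sum_{t=0}^{T-1}g_t.
\end{equation}
Write $a_t^\star=\pi_t^\star(s_t)$.

\paragraph{Update times.}
Let $t\in\Tu$. Since $a_t$ maximizes $Z_0(s_t,\cdot)$, inequality~\eqref{eq:step} with $h=0$ gives
\[
g_t\le(Q_t^\star-Z_0)(s_t,a_t^\star)-(Q_t^\star-Z_0)(s_t,a_t)\le\spn(e_1)+2D\he_{t,0}.
\]
Cut the indices $1,\dots,H-1$ into consecutive blocks of length $m$, the last possibly shorter, and apply Lemma~\ref{lem:block} to each. There are $\lfloor(H-1)/m\rfloor$ full blocks, and $\lfloor(i-1)/m\rfloor$ of them precede the block containing $i$. Therefore
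\[
\spn(e_1)\le\alpha^{\lfloor(H-1)/m\rfloor}\spn(e_H)+2D\sum_{i=1}^{H-1}\alpha^{\lfloor(i-1)/m\rfloor}\he_{t,i}.
\]
As $e_H=V^\star_{t+H}$ has span at most $D$, we obtain $g_t\le\mathcal R_t$. If $t=T-1$, then $Z_0=r_{T-1}=Q^\star_{T-1}$, and so $g_t=0$.

\paragraph{Skip times.}
Whatever the action $a_t$ is, \eqref{eq:tv} and $\spn(V^\star_{t+1})\le D$ give
\begin{equation}\label{eq:skip}
g_t=r_t(s_t,a_t^\star)-r_t(s_t,a_t)+\big(P_t(\cdot\mid s_t,a_t^\star)-P_t(\cdot\mid s_t,a_t)\big)V^\star_{t+1}\le\Est_t.
\end{equation}

\paragraph{Combining the bounds.}
Substituting into~\eqref{eq:sum} proves the first inequality in~\eqref{eq:main}. The two sums there are obtained from $\mathcal U$ by deleting nonnegative terms. Whether $T-1$ is an update time or a skip time, the terms deleted at that time include $\alpha^0D=D$. This proves the second inequality. \qed

\section{Additional Details on the Hypotheses}\label{app:hyp}

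Nothing in this appendix is used in the proof of Theorem~\ref{th:main}.

\subsection{Block Contraction in Operator Form}\label{app:operator}

Let $(\mathcal B_uf)(s)=\max_a(r_u+P_uf)(s,a)$. Theorem~\ref{th:main} remains true if Assumption~\ref{ass:mix} is replaced by
\[
\spn\big(V_u^\star-\mathcal B_u\cdots\mathcal B_{u+m-1}f\big)\le\alpha\spn\big(V^\star_{u+m}-f\big)\qquad\text{for all $f$ and all $u\le T-m$.}
\]
Assumption~\ref{ass:mix} was used only for the case $n=m$ of Lemma~\ref{lem:block}, so it suffices to recover that case. By~\eqref{eq:plan} and~\eqref{eq:tv}, $\|W_i-\mathcal B_{t+i}W_{i+1}\|_\infty\le D\he_{t,i}$. Each $\mathcal B_u$ is nonexpansive in the maximum norm, so $W_h$ is within $b$ of $\mathcal B_{t+h}\cdots\mathcal B_{t+h+m-1}W_{h+m}$. Taking $u=t+h$ and $f=W_{h+m}$ gives $\spn(e_h)\le\alpha\spn(e_{h+m})+2b$.

\subsection{Removing the Span Assumption for Normalized Rewards}

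Some link between the rewards and $D$ is needed, because scaling the rewards does not change $D$. If the rewards lie in $[0,1]$, Theorem~\ref{th:main} holds under Assumption~\ref{ass:mix} alone, with $\mathcal E_t^{\mathrm{est}}$ in the order form~\eqref{eq:order} in which~\cite{source} states it.

The bound $\spn(V_u^\star)\le D$ is then standard~\cite{regal,zhang}. Indeed, $M_u=\max V_u^\star$ satisfies $M_u\le1+M_{u+1}$. Following the minimizing policy of Definition~\ref{def:diam} for $\theta_u$ steps and acting optimally afterwards gives $V_u^\star(s)\ge\E M_{u+\theta_u}\ge M_u-D$.

Now fix an update time $t$ and put
\[
L=\max_{1\le h\le H}\spn(W_h),\qquad
\kappa=\Big(\max_{0\le i<H}\he_{t,i}\Big)\sum_{i=1}^{H-1}\alpha^{\lfloor(i-1)/m\rfloor}.
\]
If $\kappa>1/4$, then~\eqref{eq:skip}, which holds at every time, gives $g_t\le1+D\le2D\le8\kappa D$.

Suppose $\kappa\le1/4$. Inequality~\eqref{eq:step} and Lemma~\ref{lem:block} hold with $L$ in place of $D$. Iterating the lemma from any $h\ge1$ gives $\spn(e_h)\le D+2\kappa L$. Hence $L\le2D+2\kappa L$, and so $L\le4D$. Also $L\he_{t,0}\le\kappa L$, since $L=0$ if $H=1$ and $\he_{t,0}\le\kappa$ otherwise. The update-time argument now gives
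\[
g_t\le\alpha^{\lfloor(H-1)/m\rfloor}D+4\kappa L\le\alpha^{\lfloor(H-1)/m\rfloor}D+16\kappa D.
\]
In both cases we may take $\mathcal E_t^{\mathrm{est}}=16\kappa D$, which satisfies~\eqref{eq:order}.

\subsection{Overlap of the Executed Policies Is Not Enough}\label{app:example}

Take states $c_0,\dots,c_9,y$ and a time-invariant kernel with three actions. \emph{Reset} leads to $c_0$. \emph{Flip} leads to $c_0$ or $y$ with equal probability. \emph{Advance} leads from $c_j$ to $c_{j+1}$ for $j\le8$, and from the other two states to $c_0$. Let $\rho(y)=1/40$, $\rho(c_9)=-1/2$, and $\rho=0$ elsewhere, and set
\[
r_t(s,a)=\rho(s)+\tfrac14\,\mathbf 1\{s=c_8,\ a=\text{advance},\ t<T-1\}.
\]
The bonus $1/4$ is always followed by the penalty $1/2$. Backward induction shows that always flipping is optimal, with $V_t^\star(s)=\rho(s)+(T-1-t)/80$ for $t<T$. The best state is $y$, so $1\le D\le2$.

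Let $\bar H=10$, let the initialization policy be reset, and update at the times $1,\dots,T-11$ using the true kernel as the estimate. The planner sees the bonus without the penalty only on its last step. To collect it then, it must be at $c_0$ after its first step and advance from there on. Apart from the value of $\rho$ at the starting state, this earns $1/4$, while every other trajectory earns at most $9/40$. Hence, from every state, the first action of the plan leads to $c_0$ with certainty.

All observed transitions therefore have probability one, so the true kernel is a maximum-likelihood estimate, and $\he_{t,i}=0$. The executed policies have overlap $1/2$ with $\pi^\star$ for $m=1$. Assumption~\ref{ass:span} holds, because $\spn(V_t^\star)<1$ and $|W_{k,h}|\le1/2$. Also $g_0=1/80\le D$. However, the agent never leaves $c_0$ after time $1$, and the ten skip times contribute only $\mathcal O(1)$ to $\mathcal U$. With $\alpha=1/2$,
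\[
\mathcal{DR}(T)=\frac{T-1}{80},\qquad
\mathcal U\le2^{-9}DT+\mathcal O(1)\le\frac{T}{256}+\mathcal O(1).
\]
The bound fails for large $T$. Thus any proof of it needs a condition beyond overlap of the executed policies, such as Assumption~\ref{ass:mix} or the block contraction invoked in~\cite{source}.

\end{document}
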